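# VARIATIONAL INEQUALITIES IN NONCONVEX REGIONS: A $p$-ADIC CRITERION FOR NIKAIDÔ'S COINCIDENCE THEOREM IN POSITIVE CHARACTERISTIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the regions in which Nikaidô's coincidence theorem holds when acyclicity is taken over a field of characteristic $p>0$. A region is a closed neighborhood retract in a Banach space which deformation retracts onto a compact connected smooth manifold $N$ in its interior. It may be noncompact, and its fundamental group is arbitrary. The theorem holds exactly when every map from $N$ to its $p$-completion has a nonzero $p$-adic Lefschetz number on some finite $p$-covering. The same condition characterizes the solvability of all generalized variational inequalities $GVI(T,C,\phi)$ with acyclic $T$, convex sets $\{z;\ \phi(z,x,y)<0\}$ and a Karamardian condition. The proof identifies homotopy classes of finite-dimensional Vietoris pairs between finite polyhedra with homotopy classes of maps into the $p$-completion. The answer depends arithmetically on the field: for a tubular neighborhood of $\mathbb{CP}^2$, both existence theorems hold if and only if $p\not\equiv1\pmod 3$.

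**Keywords:** Nikaidô's coincidence theorem, variational inequality, Karamardian condition, acyclic multifunction, $p$-completion, Lefschetz number.

**2020 Mathematics Subject Classification:** 47H04, 47H10, 49J40, 55M20, 55P60.

## 1. Introduction and preliminaries

Many existence results for multifunctions with nonconvex values rest on the following theorem.

**Nikaidô's Coincidence Theorem** [16, Theorem 3]**.** *Let $C$ be a finite-dimensional compact convex set, $M$ a compact Hausdorff space, and $\tau,\sigma:M\to C$ continuous maps. If $\tau$ is onto and has acyclic fibres, then $\tau(m)=\sigma(m)$ for some $m\in M$.*

Chu and Lin [6] extended this theorem to locally convex spaces. In [14], Lin and Chu applied it to the problem

$$\mathbf{GVI}(\mathbf T,\mathbf C,\phi):\ \text{ Find }\bar x\in C\text{ and }\bar y\in T(\bar x)\text{ such that }\phi(z,\bar x,\bar y)\ge0,\ \forall\,z\in C,$$

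where $T$ is acyclic over an arbitrary fixed field. Their set $C$ need be neither compact nor convex. It is, however, nearly convex: each compact part of it can be moved slightly into a convex subset. This leaves open which nonconvex sets actually admit such existence theorems.

The purpose of this paper is to answer that question, for fields of characteristic $p>0$ and the following class of sets. A closed subset $C$ of a Banach space $X$ is a *region* if it is a neighborhood retract and deformation retracts onto a compact connected smooth manifold $N\subset\operatorname{int}C$. We call $N$ a *core*; it may have boundary. Examples are closed convex sets with interior points, compact connected smoothly bounded domains in $\mathbb R^d$, and products of such domains with Banach spaces.

We show that Nikaidô's theorem holds in $C$ if and only if the core satisfies

$(L_p)$ *every map from $N$ to its $p$-completion has a lift to a finite $p$-covering whose $p$-adic Lefschetz number is nonzero.*

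The terms are defined in Sections 2 and 3. By Theorem 4.1, $(L_p)$ is also equivalent to the solvability of $GVI(T,C,\phi)$ for all data with convex negative sets that satisfy a Karamardian condition. For example, a certain smoothly bounded compact domain in $\mathbb R^9$ has the fixed point property for multifunctions that are acyclic over $\mathbb F_2$, $\mathbb F_3$ or $\mathbb F_5$, but not for those acyclic over $\mathbb F_7$. Characteristic zero is not treated here.

The closest earlier results are the Lefschetz theorems of Eilenberg and Montgomery [9] and Begle [2], and their extensions to Vietoris pairs on absolute neighborhood retracts (ANRs) in Górniewicz [11]. They give sufficient conditions, and over $\mathbb F_p$ they see only a residue modulo $p$. Kryszewski [13] studied the homotopy classification of Vietoris pairs for integral coefficients. The converse of the Lefschetz theorem for single-valued maps is due to Wecken [18]. We use its obstruction-theoretic form from Fadell and Husseini [10], and the method of lifting to coverings from Nielsen theory [12], which was applied to pairs in [1]. Completions come from Sullivan [17] and Bousfield and Kan [4], and our tower is a variant of that of Dror and Dwyer [8]. Building acyclic fibres as inverse limits is familiar from dimension theory [7]. The main new step is Theorem 2.4, which turns a section of a completed fibration into an acyclic multivalued section of the original one.

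We now fix the terminology. The prime $p$ is fixed, spaces are Hausdorff, and cohomology is Čech cohomology. A nonempty compact space is *acyclic* if its reduced cohomology over $\mathbb F_p$ vanishes. This is the same as acyclicity in Čech homology over any field of characteristic $p$. As in [2, 9], and unlike [14], path connectedness is not required. Thus our existence results cover the multifunctions of [14] in characteristic $p$, but the values in our counterexamples need not be path connected. A multifunction $T$, with graph $G(T)$, is *acyclic* if it is upper semicontinuous and has acyclic values.

A *Vietoris map* is a closed continuous surjection with acyclic fibres. A *pair* $(\tau,\sigma)$ from $B$ to $Y$ consists of a Vietoris map $\tau:M\to B$ and a map $\sigma:M\to Y$ with relatively compact image. When $B=Y=C$ we speak of a pair *on* $C$. We say that *Nikaidô's theorem holds in $C$* if every pair on $C$ has a coincidence, that is, a point $m$ with $\tau(m)=\sigma(m)$. A pair is *finite-dimensional* if $M$ is compact, metrizable and finite-dimensional. Two such pairs are *homotopic* if they are the two ends of a finite-dimensional pair from $B\times[0,1]$ to $Y$.

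Fibrations are Hurewicz fibrations. Apart from inverse limits of towers, their total spaces and bases have CW homotopy type. A homotopy is *vertical* if it does not move the projection to the base. A space has *finite type* if it is homotopy equivalent to a CW complex with finite skeleta. It is *$p$-finite* if it is connected and has finitely many nonzero homotopy groups, each a finite $p$-group. A closed subset is *cofibred* if its inclusion is a cofibration. We use two standard facts.

**(V)** Let $\tau:M\to B$ be a Vietoris map onto a metrizable space, and $B_0\subset B$ closed. Then $\tau^*:H^*(B,B_0;\mathcal V)\to H^*(M,\tau^{-1}B_0;\tau^*\mathcal V)$ is bijective for every local system $\mathcal V$ of finite abelian $p$-groups. This is the Vietoris–Begle theorem [5].

**(O)** Let $W$ be compact and $Z\subset W$ cofibred. Consider a map of $W$ into the base of a fibration, together with a lift on $Z$. If the fibre is $K(V,m)$ with $V$ abelian and $m\ge1$, the lift extends to $W$ if and only if a natural obstruction class in $H^{m+1}(W,Z;\mathcal V)$ vanishes, where $\mathcal V$ is a local system with stalk $V$. If the fibre is $(j-1)$-connected and $\dim W\le j$, the lift always extends. These statements follow from ordinary obstruction theory [19] by passing to nerves of open covers [15].

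## 2. Acyclic sections of fibrations

In this section $B$ is a finite simplicial complex and $B_0$ is a subcomplex, possibly empty. We write $\operatorname{Cyl}\tau$ for the mapping cylinder of $\tau:M\to B$. Its two ends are $M$ and $B$.

**Lemma 2.1.** *Let $\tau:M\to B$ be a Vietoris map such that $M_0:=\tau^{-1}(B_0)$ is cofibred, and put $\tau_0:=\tau|M_0$. For every map of $\operatorname{Cyl}\tau$ into the base of a fibration with $p$-finite fibres, each lift defined on $M\cup\operatorname{Cyl}\tau_0$ extends to $\operatorname{Cyl}\tau$.*

**Proof.** Take the Moore–Postnikov tower of the fibration, and refine its first stage by the derived series of the fundamental group of the fibre. This reduces the assertion to fibres $K(V,m)$, with $V$ a finite abelian $p$-group.

Every local system on $\operatorname{Cyl}\tau$ comes from $B$. By (V), the pairs $(\operatorname{Cyl}\tau,M)$ and $(\operatorname{Cyl}\tau_0,M_0)$ have zero cohomology with coefficients in $\mathcal V$. Hence so does $(\operatorname{Cyl}\tau,M\cup\operatorname{Cyl}\tau_0)$, and (O) applies. ■

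**Lemma 2.2.** *Let $q:E\to B$ be a fibration with connected fibres of finite type. There are a tower of fibrations $\cdots\to E_2\to E_1\to E_0=B$ and compatible maps $\eta_s:E\to E_s$, with $\eta_0=q$, such that*

(T1) *the fibres of $E_{s+1}\to E_s$ are $p$-finite;*

(T2) *the homotopy fibres $F_s$ of $\eta_s$ are connected and of finite type, and $F_{s+1}\to F_s$ is zero on $\widetilde H_i(\,\cdot\,;\mathbb F_p)$ for $i\le s+1$.*

*A map between two such fibrations induces maps between their towers, compatible up to homotopy with the $\eta_s$ and the bonding maps.*

**Proof.** We work with simplicial sets. Given $\eta_s$, replace it functorially by a Kan fibration and apply the fibrewise affine $\mathbb F_p$-linearization of [4, I.8]. The resulting fibration over $E_s$ has a fibre $\mathbb F_pF_s$ whose homotopy groups are $\widetilde H_i(F_s;\mathbb F_p)$. The natural map $F_s\to\mathbb F_pF_s$ induces the Hurewicz homomorphism and is injective on mod $p$ homology.

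Let $E_{s+1}\to E_s$ be the $(s+1)$-st Moore–Postnikov stage of this fibration. Its fibre $Q$ is $p$-finite, and $F_{s+1}$ is the homotopy fibre of $F_s\to Q$. The latter map is onto on $\pi_1$, so $F_{s+1}$ is connected. It is injective on $\widetilde H_i(\,\cdot\,;\mathbb F_p)$ for $i\le s+1$, which gives the vanishing in (T2). Finally, $F_{s+1}$ fibres over $F_s$ with fibre $\Omega Q$. Both of these have finite type, hence so has $F_{s+1}$.

All steps are functorial. It remains to take geometric realizations and to replace the bonding maps successively by Hurewicz fibrations. ■

Put $\widehat E:=\varprojlim E_s$, with the inverse limit topology, and let $\eta:E\to\widehat E$ be the limit of the $\eta_s$. The components of a map $g$ into $\widehat E$ are denoted by $g_s$. We record two consequences.

**(D)** *If $\tau:M\to B$ is a Vietoris map, every map $M\to\widehat E$ over $B$ is vertically homotopic to $g\tau$ for a section $g$, which is unique up to vertical homotopy. The same holds for each $E_s$.*

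For existence, apply Lemma 2.1 to the stages in turn. For uniqueness, apply it to $\tau\times\mathrm{id}_{[0,1]}$ relative to the two ends.

**(F)** *Fix a section of $\widehat E$ over $B_0$. For each $s$, let $S_s$ be a nonempty set of vertical homotopy classes, rel $B_0$, of extensions of its $s$-th component to $B$. If $S_{s+1}$ maps into $S_s$ for all $s$, there is an extension $g:B\to\widehat E$ with $[g_s]\in S_s$ for all $s$.*

Indeed, each $S_s$ is finite, because $B$ is finite and the fibres have finite homotopy groups. König's lemma gives compatible classes, and homotopy lifting gives compatible representatives.

For a connected finite polyhedron $Y$, apply Lemma 2.2 to $Y\to\{\text{point}\}$. This gives $p$-finite spaces $Y_s$ with limit $\widehat Y$. By (T2) and the Serre spectral sequence,

$$\varinjlim H^*(Y_s;\mathbb F_p)\cong H^*(Y;\mathbb F_p).$$

Thus $\widehat Y$ is a model of the *$p$-completion* of $Y$ [4, III.6]. For the trivial fibration $B\times Y\to B$ we use the tower $B\times Y_s$. By (F), applied to $B\times[0,1]$, two maps $B\to\widehat Y$ are homotopic as soon as all their components are.

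The next lemma produces the acyclic sets that we need.

**Lemma 2.3.** *Let $F$ be the limit of a tower of fibrations $q_s:F_{s+1}\to F_s$ of connected spaces of finite type, where $q_s$ is zero on $\widetilde H_i(\,\cdot\,;\mathbb F_p)$ for $i\le s+1$. Let $j\ge1$, and let $Z$ be a compact metric space with $\dim Z\le j-1$. Then every map $u:Z\to F$ extends to an acyclic compact metric space $A\supset Z$ with $\dim A\le j$.*

**Proof.** After discarding finitely many stages, we may assume that every $q_s$ is zero on $\widetilde H_i$ for $i\le j$. Let $K_s$ be the $j$-skeleton of a CW model of $F_s$ with finite skeleta, and let $\kappa_s:K_s\to F_s$ be the natural map. Since $\dim Z\le j-1$, the map $u_s$ is homotopic to $\kappa_sz_s$ for some $z_s:Z\to K_s^{(j-1)}$.

Let $A_s$ be the mapping cylinder of $z_s:Z\to K_s$. It contains $Z$ as its free end, deformation retracts onto $K_s$, and has dimension at most $j$. The homotopy defines a $j$-connected map $a_s:A_s\to F_s$ extending both $u_s$ and $\kappa_s$. By (O), there are maps $b_s:A_{s+1}\to A_s$ with

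$$b_s|Z=\mathrm{id},\qquad a_sb_s\simeq q_sa_{s+1}\ \text{ rel }Z.\tag{2.1}$$

For $i<j$, the map $a_s$ is injective on $\widetilde H_i$, so $b_s$ is zero on $\widetilde H_i$.

We now modify $b_s$ so that it is also zero on $H_j$. By (2.1), its image in that degree lies in

$$I:=\ker\big(H_j(K_s;\mathbb F_p)\to H_j(F_s;\mathbb F_p)\big).$$

The space $I$ is spanned by the attaching maps of the $(j+1)$-cells. Hence each of its elements is represented by a map $S^j\to K_s$ that is null-homotopic in $F_s$.

Since $\dim K_{s+1}\le j$, the space $H_j(K_{s+1};\mathbb F_p)$ is a subspace of the cellular $j$-chains. Extend $(b_s)_*$ to a linear map $\lambda$ from these chains to $I$. Inside each $j$-cell $e$ of $K_{s+1}$, alter $b_s$ by pinching off a sphere of the above kind that represents $-\lambda(e)$. The open $j$-cells do not meet $z_{s+1}(Z)$, and the added spheres are null-homotopic in $F_s$. Thus (2.1) persists, and $b_s$ is now zero on all reduced mod $p$ homology.

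The limit $A':=\varprojlim(A_s,b_s)$ contains $Z$ and has dimension at most $j$. It is acyclic by the continuity of Čech cohomology. The maps $A'\to A_s\to F_s$ extend the $u_s$ and are compatible up to homotopy rel $Z$.

Let $A$ be $A'$ with a collar $Z\times[0,1]$ attached along $Z$. Identify $Z$ with the free end, and extend all maps and homotopies constantly along the collar. Now $Z$ is cofibred in $A$, so successive homotopy lifting rel $Z$ makes the maps $A\to F_s$ strictly compatible. Their limit extends $u$. ■

An *acyclic section* of $q:E\to B$ is a pair $(\tau,\psi)$ from $B$ to $E$ with $q\psi=\tau$.

**Theorem 2.4.** *Let $q:E\to B$ be as in Lemma 2.2, let $g$ be a section of $\widehat E$, and let $d\ge0$ be an integer. Let $(\tau_0,\psi_0)$ be an acyclic section over $B_0$, defined on a metrizable space $M_0$, such that*

(i) *$\dim\tau_0^{-1}(c)\le\dim c+d$ for every simplex $c$ of $B_0$;*

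(ii) *$\eta\psi_0$ is vertically homotopic to $g\tau_0$.*

*Then it extends to an acyclic section $(\tau,\psi)$ over $B$, defined on a metrizable space $M$ with $\tau^{-1}(B_0)=M_0$, which satisfies* (i) *and* (ii) *over $B$. The preimage of each subcomplex containing $B_0$ is cofibred in $M$.*

**Proof.** Let $P_s$ consist of all $(e,\omega)$, where $e\in E$ and $\omega$ is a vertical path in $E_s$ from $\eta_s(e)$ to $g_s(q(e))$. Then $P_0=E$ and each $P_{s+1}\to P_s$ is a fibration. Hence $P:=\varprojlim P_s\to B$ is a fibration. The fibre of $P_s$ over a point $b$ is the homotopy fibre $F_s$ of (T2), so Lemma 2.3 applies to the fibre $P_b$ of $P$.

The map $\psi_0$ and the homotopy in (ii) together form a map $M_0\to P$ over $B$. We extend this map one simplex at a time. Over a new vertex $b$, add a single point and map it into $P_b$.

Let $c$ be a simplex of positive dimension whose boundary has been treated. Let $b$ be its barycentre, and put $Z:=\tau^{-1}(\partial c)$. Then $\dim Z\le j-1$, where $j:=\dim c+d$. Lift the homotopy

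$$(z,t)\longmapsto(1-t)\tau(z)+tb\tag{2.2}$$

to $P$, starting from the given map on $Z$. The lift ends with a map $Z\to P_b$. By Lemma 2.3, this map extends to an acyclic compact metric space $A\supset Z$ of dimension at most $j$.

Glue $A$ to $Z\times[0,1]$ along $Z\times\{1\}$, and attach the result to the space already built along $Z\times\{0\}$. Define $\tau$ by (2.2) on the cylinder and by $\tau(A):=\{b\}$. The fibre over $b$ is $A$, and every other new fibre is a copy of a fibre over $\partial c$. So $\tau$ is again a Vietoris map, and (i) holds for $c$.

After finitely many steps we obtain a map $M\to P$ over $B$. Its two coordinates are $\psi$ and the homotopy required in (ii). Each piece was attached along a collared subset, which gives the last assertion. ■

**Theorem 2.5.** *Let $B$ and $Y$ be finite polyhedra, with $Y$ connected. Every pair $(\tau,\sigma)$ from $B$ to $Y$ determines a map $f:B\to\widehat Y$, unique up to homotopy, such that $\eta\sigma\simeq f\tau$. This gives a bijection from the homotopy classes of finite-dimensional pairs onto $[B,\widehat Y]$.*

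**Proof.** The first assertion is (D). Applying (D) over $B\times[0,1]$ shows that homotopic pairs determine homotopic maps. Theorem 2.4, with $B_0=\emptyset$, gives surjectivity. For injectivity, let two finite-dimensional pairs determine homotopic maps. Apply Theorem 2.4 over $B\times[0,1]$, relative to the two ends, with $g$ the homotopy and $d$ large. ■

We call $f$ the *class* of the pair.

**Remark.** The simplest case can be seen directly. Let $\Sigma=\varprojlim(S^1,z\mapsto z^p)$ be the $p$-adic solenoid, which is acyclic. The projection $\Sigma\to S^1$ has fibre $\mathbb Z_p$ over $1$. For $a\in\mathbb Z_p$, form $M$ by joining $0$ to $a$ with a new arc. Let $\tau:M\to S^1$ collapse $\Sigma$, and let $\sigma$ be the projection on $\Sigma$ and constant on the arc. With suitable orientations, $(\tau^*)^{-1}\sigma^*$ is multiplication by $a$ on $H^1(S^1;\mathbb Z/p^j)$ for every $j$. Thus every $p$-adic integer is the degree of a pair.

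## 3. The coincidence theorem and its converse

For a paracompact space $Z$, put

$$H_p^*(Z):=\mathbb Q_p\otimes_{\mathbb Z_p}\varprojlim_jH^*(Z;\mathbb Z/p^j).$$

If $C$ is a metrizable ANR with the homotopy type of a finite complex, then $H_p^*(C)=H^*(C;\mathbb Q_p)$. By (V), each pair on $C$ has a *$p$-adic Lefschetz number*

$$L(\tau,\sigma):=\sum_i(-1)^i\operatorname{tr}\big((\tau^*)^{-1}\sigma^*\,\big|\,H^i_p(C)\big)\in\mathbb Z_p .$$

Let $N$ be a compact smooth $n$-manifold with interior $N^\circ$. Let $N^+$ be $N$ with an open outer collar attached, and $\rho:N^+\to N$ the collar retraction. Put $D:=N\times N^+$ and $\Delta:=\{(x,x);\ x\in N\}$. Let $\mathcal O$ be the orientation system of the first factor, and $U\in H^n(D,D\setminus\Delta;\mathcal O)$ the Thom class.

Consider a pair on $N$ with $\sigma(M)\subset N^\circ$. Then $\psi:=(\tau,\sigma):M\to D$ maps $M_0:=\tau^{-1}(\partial N)$ into $D\setminus\Delta$. So $\psi^*U$ defines an element of

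$$\varprojlim_jH^n(M,M_0;\mathcal O\otimes\mathbb Z/p^j)\cong H^n(N,\partial N;\mathcal O\otimes\mathbb Z_p).$$

Its value on the fundamental class is denoted by $\operatorname{ind}(\tau,\sigma)\in\mathbb Z_p$. When $N$ is connected, this value determines the element.

**Lemma 3.1.** *For such a pair, $\operatorname{ind}(\tau,\sigma)=\pm L(\tau,\sigma)$.*

**Proof.** Let $(b_i)$ be a homogeneous basis of $H^*(N;\mathbb Q_p)$, and $(b_i^\#)$ the Poincaré dual basis of $H^*(N,\partial N;\mathcal O\otimes\mathbb Q_p)$. With the usual sign conventions, $U$ restricts on $(N,\partial N)\times N^\circ$ to the diagonal class $\pm\sum_i(-1)^{\deg b_i}b_i^\#\times b_i$. Since $\tau^*$ preserves products,

$$(\tau^*)^{-1}\psi^*U=\pm\sum_i(-1)^{\deg b_i}\,b_i^\#\smile(\tau^*)^{-1}\sigma^*b_i .$$

Evaluation gives the formula in $\mathbb Q_p$, and hence in $\mathbb Z_p$. ■

The next proof follows the classical pattern [11], with $p$-adic coefficients.

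**Theorem 3.2.** *Let $C$ be a metrizable ANR with the homotopy type of a finite complex. Every pair on $C$ with $L(\tau,\sigma)\ne0$ has a coincidence.*

**Proof.** Embed $C$ as a closed subset of a normed space, and let $r:O\to C$ be a retraction of an open neighborhood. Let $K$ be the compact closure of $\sigma(M)$. For small $\delta>0$, choose a Schauder projection $h$ of $K$ into a finite-dimensional subspace $X_0$, such that $\|h(z)-z\|<\delta$ and $[z,h(z)]\subset O$ for all $z\in K$. Choose a compact smooth domain $W\subset O\cap X_0$ whose interior in $X_0$ contains $h(K)$. Define a pair on $W$ by

$$M_W:=\{(w,m)\in W\times M;\ r(w)=\tau(m)\},\quad\tau_W(w,m):=w,\quad\sigma_W(w,m):=h\sigma(m).$$

Put $\alpha:=(\tau^*)^{-1}(h\sigma)^*:H_p^*(W)\to H_p^*(C)$ and $\beta:=(r|W)^*$. Then $(\tau_W^*)^{-1}\sigma_W^*=\beta\alpha$. Also $\alpha\beta=(\tau^*)^{-1}\sigma^*$, because $rh\sigma\simeq\sigma$. Hence $L(\tau_W,\sigma_W)=L(\tau,\sigma)\neq0$.

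A pair without coincidences has index zero. So Lemma 3.1 yields $m_\delta\in M$ with $\tau(m_\delta)=rh\sigma(m_\delta)$. Along a sequence $\delta\to0$, both $\sigma(m_\delta)$ and $\tau(m_\delta)$ converge to the same point of $K$. Since $\tau$ is closed and has compact fibres, the $m_\delta$ have a cluster point. This point is a coincidence. ■

We next introduce coverings. Let $C$ be as in Theorem 3.2 and connected. Put

$$\Pi:=\pi_1(C),\qquad\Pi_0:=\Pi,\qquad\Pi_{k+1}:=\Pi_k^{\,p}\,[\Pi,\Pi_k],\qquad\Gamma_k:=\Pi/\Pi_k.$$

Each $\Gamma_k$ is a finite $p$-group, and every homomorphism from $\Pi$ to a finite $p$-group kills some $\Pi_k$. Group homomorphisms respect this series. The regular coverings $\widetilde C\to C$ with groups $\Gamma_k$, $k\ge0$, will be called the *$p$-coverings* of $C$.

Given a pair on $C$ and a $p$-covering with group $\Gamma=\Gamma_k$, let $\tilde\tau:\widetilde M\to\widetilde C$ be the pullback of $\tau$. It is a Vietoris map, and $\widetilde M$ is connected. We claim that $\sigma$ lifts to a map $\tilde\sigma:\widetilde M\to\widetilde C$.

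A principal $\Gamma$-bundle over an acyclic space is trivial, since otherwise one of its components would yield a connected $\mathbb Z/p$-covering of that space. Thus $\sigma^*\widetilde C$ is trivial on the fibres of $\tau$. These fibres are compact and connected and $\tau$ is closed, so the bundle is pulled back from a $\Gamma$-bundle on $C$. The monodromy $\Pi\to\Gamma$ of that bundle kills $\Pi_k$, so it becomes trivial on $\widetilde C$. This proves the claim.

The pairs $(\tilde\tau,\gamma\tilde\sigma)$, $\gamma\in\Gamma$, are the *lifts* of $(\tau,\sigma)$. A coincidence of a lift projects to a coincidence of the pair. Hence, by Theorem 3.2,

$$\text{all lifts of a pair without coincidences have Lefschetz number }0.\tag{3.1}$$

Now let $N$ be connected, and let $f:N\to\widehat N$ be a map. By (T2) in degree one and induction, the kernel of the surjection $\Pi=\pi_1(N)\to\pi_1(N_s)$ lies in $\Pi_s$. So for $s\ge k$, the $k$-th $p$-covering $\widetilde N$ is induced by the $k$-th $p$-covering $\widetilde N_s$ of $N_s$. The map $\widetilde N\to\widetilde N_s$ still has homotopy fibre $F_s$. By (T2), the Serre spectral sequence and induction on $j$,

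$$\varinjlim_sH^*(\widetilde N_s;\mathbb Z/p^j)\cong H^*(\widetilde N;\mathbb Z/p^j).\tag{3.2}$$

A *lift* $\tilde f$ of $f$ is a compatible system of lifts $\widetilde N\to\widetilde N_s$ of the maps $f_s$, $s\geq k$. There are $|\Gamma_k|$ of them. Through (3.2), each induces an endomorphism of $H^*(\widetilde N;\mathbb Z_p)$, and so has a Lefschetz number $L(\tilde f)\in\mathbb Z_p$.

This completes the definition of $(L_p)$. If $H_1(N;\mathbb F_p)=0$, only the trivial covering occurs, and $(L_p)$ says that $L(f)\ne0$ for every $f:N\to\widehat N$.

If $f$ is the class of a pair on $N$, lifting the homotopy $\eta\sigma\simeq f\tau$ shows that

$$\text{the lifts of the pair and the lifts of }f\text{ have the same Lefschetz numbers.}\tag{3.3}$$

For the converse of (3.1) we use the following setting. The manifold $N$ is connected and $n\ge3$. The pair $(\tau,\sigma)$ on $N$ has $\dim M\le n$ and $\sigma(M)\subset N^\circ$, and $M_0$ is cofibred. Give $N^+$ a complete Riemannian metric, and put

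$$E:=\{(x,z)\in D;\ \operatorname{dist}(x,z)\ge\varepsilon\}.$$

For small $\varepsilon>0$ we have $\psi(M_0)\subset E$, and $D$ is the union of $E$ with an $n$-disc bundle around $\Delta$. The projection $E\to N$ is a fibre bundle whose fibre is $N^+$ minus an open ball.

**Lemma 3.3.** *In this setting, suppose that all lifts of $(\tau,\sigma)$ to all $p$-coverings have Lefschetz number $0$. Let $Q$ be $p$-finite, $E'\to N\times Q$ a fibration with $p$-finite fibres, and $\chi:D\to N\times Q$ a map over $N$. If $u:E\to E'$ lifts $\chi|E$, then $u\psi|M_0$ extends to a lift $M\to E'$ of $\chi\psi$.*

**Proof.** Consider the Moore–Postnikov stages

$$E'\to E^{(n-1)}\to E^{(n-2)}\to N\times Q.$$

The space $D$ is obtained from $E$ by attaching cells of dimension at least $n$. The fibre of the last map has no homotopy above degree $n-2$. Hence the lift induced by $u$ extends to a lift $w:D\to E^{(n-2)}$ of $\chi$.

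Let $\theta\in H^n(D,E;\mathcal V)$ be the obstruction to lifting $w$ to $E^{(n-1)}$ rel $E$. Here $\mathcal V$ is a local system of finite abelian $p$-groups, pulled back by $w$. It suffices to prove that

$$\psi^*\theta=0\quad\text{in }H^n(M,M_0;\psi^*\mathcal V).\tag{3.4}$$

Indeed, (O) then gives a lift of $w\psi$ to $E^{(n-1)}$ rel $M_0$. This lifts further to $E'$, because the remaining fibre is $(n-1)$-connected and $\dim M\le n$.

By the Thom isomorphism, $\theta=U\smile v$ for a section $v$ of $\mathcal V\otimes\mathcal O$ over $\Delta$. Thus $v$ is fixed by the diagonal subgroup of $\pi_1(D)=\Pi\times\Pi$. Moreover, $w$ maps $\{x\}\times N^+$ into a fibre of $E^{(n-2)}\to N$, and this fibre is $p$-finite. So $1\times\Pi_k$ acts trivially on $\mathcal V\otimes\mathcal O$ for some $k$.

Put $\Gamma:=\Gamma_k$, and form the finite covering

$$\Omega:=(\widetilde N\times\widetilde N^+)/\Gamma\longrightarrow D,$$

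where $\Gamma$ acts diagonally. Its fundamental group is generated by the diagonal and $1\times\Pi_k$. Therefore $v$ extends to a section over all of $\Omega$.

The disc bundle around $\Delta$ lifts homeomorphically to a disc bundle around $\{[a,a];\ a\in\widetilde N\}$. Let $\Omega_E$ be the preimage of $E$. Let $U'\in H^n(\Omega,\Omega_E;\mathcal O)$ be the Thom class on that sheet, extended by zero on the other sheets. Then $\theta$ is the transfer of $U'\smile v$. Transfer commutes with pullback. So (3.4) will follow if the pullback of $U'$ to each component $M'$ of $\psi^*\Omega$, relative to the preimage of $M_0$, vanishes modulo every $p^j$.

The component $M'$ is the image of $\widetilde M$ under the map defined by some lift $(\tilde\tau,\tilde\sigma)$. Hence $M'=\widetilde M/H$ for a subgroup $H\subset\Gamma$, and $M'\to\widetilde N/H$ is a Vietoris map. By (V), the pullbacks of $U'$ modulo the $p^j$ define a single element

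$$i\in H^n\big(\widetilde N/H,\partial(\widetilde N/H);\mathcal O\otimes\mathbb Z_p\big)\cong\mathbb Z_p .$$

Pulling back to $\widetilde N$ multiplies this number by $|H|$. On the other hand, $U'$ pulls back to the Thom class of the diagonal of $\widetilde N$. Lemma 3.1 now gives

$$|H|\,i=\operatorname{ind}(\tilde\tau,\tilde\sigma)=\pm L(\tilde\tau,\tilde\sigma)=0.$$

Since $\mathbb Z_p$ is torsion free, $i=0$. This proves (3.4). ■

**Theorem 3.4.** *Let $N$ be a compact connected smooth manifold of dimension $n\ge3$. A map $f:N\to\widehat N$ is the class of a pair without coincidences if and only if all its lifts to all $p$-coverings have Lefschetz number $0$. In that case the pair can be defined on a compact metric space of dimension at most $n$.*

**Proof.** Necessity follows from (3.1) and (3.3).

For sufficiency, triangulate $N$. Theorem 2.4, with $B_0=\emptyset$ and $d=0$, gives a pair $(\tau,\sigma)$ of class $f$ such that $\dim\tau^{-1}(c)\le\dim c$ for all simplices $c$, and $M_0=\tau^{-1}(\partial N)$ is cofibred. Pushing along a collar, we may assume that $\sigma(M)\subset N^\circ$. By (3.3), the hypotheses of Lemma 3.3 hold.

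Let $(E_s)$ be the tower of $E\to N$. Write $\rho_2(x,z):=\rho(z)$. By Lemma 2.2, the map $\rho_2:E\to N$ induces maps $\lambda_s:E_s\to N_s$ with $\lambda_s\eta_s\simeq\eta_s\rho_2$, compatible up to homotopy.

Put $\tau_0:=\tau|M_0$ and $\psi_0:=\psi|M_0$. By Lemma 2.1, $\eta\psi_0$ extends to a map $\operatorname{Cyl}\tau_0\to\widehat E$ over $N$. Its restriction to $\partial N$ is a section $g^0$, and $\eta\psi_0$ is vertically homotopic to $g^0\tau_0$.

We claim that each $g^0_s$ extends to a section $g_s$ of $E_s$ with $\lambda_sg_s\simeq f_s$. Let $E'$ consist of all $(e,\omega)$, where $e\in E_s$ and $\omega$ is a path in $N_s$ starting at $\lambda_s(e)$. It fibres over $N\times N_s$, by the base point of $e$ and the end point of $\omega$. Its fibre is the homotopy fibre of a map between $p$-finite spaces. That map is onto on $\pi_1$, because removing a ball does not change $\pi_1(N^+)$ and $\pi_1(N)\to\pi_1(N_s)$ is onto. So the fibre is $p$-finite.

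The map $\eta_s$ and the homotopy $\lambda_s\eta_s\simeq\eta_s\rho_2$ give a lift $u:E\to E'$ of

$$\chi(x,z):=(x,\eta_s\rho(z)).$$

By Lemma 3.3, $\eta_s\psi_0$ extends to a map $\mu:M\to E_s$ over $N$ with $\lambda_s\mu\simeq\eta_s\sigma\simeq f_s\tau$. Together with the map already defined on $\operatorname{Cyl}\tau_0$, it extends over $\operatorname{Cyl}\tau$ by Lemma 2.1. The restriction of this extension to $N$ is a section $g_s$ which extends $g_s^0$ and satisfies $g_s\tau\simeq\mu$. Thus $\lambda_sg_s\tau\simeq f_s\tau$, and (D) gives $\lambda_sg_s\simeq f_s$. This proves the claim.

By (F), there is a section $g$ of $\widehat E$ which extends $g^0$ and satisfies $\lambda_sg_s\simeq f_s$ for all $s$. Theorem 2.4, with $d=0$, extends $(\tau_0,\psi_0)$ to an acyclic section $(\tau',\psi')$ of $E$ over $N$. It is defined on a compact metric space of dimension at most $n$. Put $\sigma':=\rho_2\psi'$. Then

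$$\eta_s\sigma'\simeq\lambda_s\eta_s\psi'\simeq\lambda_sg_s\tau'\simeq f_s\tau'\quad\text{for all }s,$$

so $(\tau',\sigma')$ has class $f$.

Finally, write $\psi'(m)=(x,z)$, so that $x=\tau'(m)$ and $z\ne x$. If $x\in N^\circ$, then $\rho(z)$ either equals $z$ or lies in $\partial N$. If $x\in\partial N$, then $m\in M_0$ and $\rho(z)=\sigma(m)\in N^\circ$. In both cases $\sigma'(m)\ne\tau'(m)$. ■

Combining this with Theorem 2.5 gives a converse Lefschetz theorem for individual pairs. A finite-dimensional pair on such a manifold is homotopic to one without coincidences if and only if all its lifts to $p$-coverings have Lefschetz number $0$.

**Theorem 3.5.** *Nikaidô's theorem holds in a compact connected smooth manifold $N$ if and only if $N$ satisfies $(L_p)$. If it fails, it fails for a pair defined on a compact metric space of dimension at most $\dim N$.*

**Proof.** By (3.1) and (3.3), $(L_p)$ is sufficient. Suppose that $(L_p)$ fails. If $\dim N\ge3$, apply Theorem 3.4.

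Let $\dim N\le2$. Then $N$ is not rationally acyclic, since otherwise $L(f)=1$ for every $f$. So $N$ is a $2$-sphere or retracts onto a circle. In either case it has a continuous self-map $\sigma$ without fixed points, and $(\mathrm{id},\sigma)$ is the required pair. ■

## 4. Existence theorems on $GVI(T,C,\phi)$

Let $C$ be a region, $Y$ a Hausdorff space, $T:C\to2^Y$ an acyclic multifunction, and $\phi:C\times C\times Y\to\mathbb R$ a continuous function. We call $(T,\phi)$ *admissible* if

(i) $\phi(x,x,y)\ge0$ for all $(x,y)\in G(T)$;

(ii) $\{z\in C;\ \phi(z,x,y)<0\}$ is convex for all $(x,y)\in G(T)$;

(iii) there is a compact set $K\subset C$ such that, whenever $x\in C\setminus K$ and $y\in T(x)$, some $z\in K$ satisfies $\phi(z,x,y)<0$.

For convex $C$, conditions (ii) and (iii) follow from the quasiconvexity and Karamardian conditions of [14, Theorem 2.4]. For nonconvex $C$, condition (ii) is a genuine restriction. The bilinear function $\langle z-x,y\rangle$ usually violates it, and is treated in Corollary 4.3.

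We can now state the main result.

**Theorem 4.1.** *Let $C$ be a region with core $N$ in a Banach space $X$, and let acyclicity be taken in characteristic $p>0$. The following are equivalent.*

(a) *Nikaidô's theorem holds in $C$.*

(b) *$GVI(T,C,\phi)$ has a solution for every admissible $(T,\phi)$.*

(c) *$N$ satisfies $(L_p)$.*

*If $\dim X\ge2\dim N+1$, in particular if $X$ is infinite-dimensional, they are also equivalent to*

(d) *every acyclic multifunction $C\to2^C$ with relatively compact range has a fixed point.*

**Proof.** Let $r:C\to N$ be a deformation retraction.

(c) ⇒ (a). Suppose that a pair $(\tau,\sigma)$ on $C$ has no coincidence. By (3.1), all its lifts have Lefschetz number $0$. Restricting $\tau$ and $r\sigma$ to $\tau^{-1}(N)$ gives a pair on $N$. The deformation retraction lifts to each $p$-covering, so the lifts of the new pair have the same Lefschetz numbers. By (3.3), its class violates $(L_p)$.

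(a) ⇒ (b). Suppose that there is no solution. Put $M:=G(T)$, and let $\tau:M\to C$ be the projection. This is a Vietoris map, so $M$ is paracompact and $\tau^{-1}(K)$ is compact. The open sets

$$V_z:=\{(x,y)\in M;\ \phi(z,x,y)<0\},\qquad z\in C,$$

cover $M$. Finitely many of them cover $\tau^{-1}(K)$. By (iii), adding the corresponding points $z$ to $K$ gives a compact set $K_1\subset C$ such that the $V_z$ with $z\in K_1$ cover $M$.

Take a locally finite partition of unity $(\beta_z)$ subordinate to this cover, and put $\sigma:=\sum_z\beta_z\,z$. By (ii),

$$\sigma(x,y)\in C\quad\text{and}\quad\phi(\sigma(x,y),x,y)<0,\qquad\forall\,(x,y)\in M.$$

The image of $\sigma$ lies in the compact set $C\cap\overline{\operatorname{co}}\,K_1$. By (a), $\sigma(x,y)=x$ for some $(x,y)\in M$, which contradicts (i).

(b) ⇒ (c). Suppose that (c) fails. Theorem 3.5 gives a pair $(\tau,\sigma)$ on $N$ without coincidences, where $M$ is compact metric and $\dim M\le\dim N$. Put $Y:=M$ and $T(x):=\tau^{-1}(r(x))$. Then $T$ is acyclic.

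There is $\varepsilon>0$ such that

$$\|x-\sigma(y)\|\ge\varepsilon,\qquad\forall\,(x,y)\in G(T).\tag{4.1}$$

Otherwise, compactness of $M$ would give sequences $y_i\to y$ and $x_i\to\sigma(y)$ with $\tau(y_i)=r(x_i)$, whence $\tau(y)=r\sigma(y)=\sigma(y)$. Decrease $\varepsilon$ so that $C$ contains the $\varepsilon$-neighborhood of $N$, and define

$$\phi(z,x,y):=\|z-\sigma(y)\|-\varepsilon.$$

Condition (i) is (4.1). The sets in (ii) are open balls contained in $C$. Condition (iii) holds with $K:=N$. However, $\phi(\sigma(y),x,y)=-\varepsilon$ for all $(x,y)$, so $GVI(T,C,\phi)$ has no solution.

(a) ⇒ (d). Apply (a) to the two projections of the graph.

(d) ⇒ (c). Suppose that (c) fails, and keep the objects constructed above. Since $\dim X\ge2\dim M+1$, the Menger–Nöbeling theorem gives an embedding $\sigma':M\to X$ with $\|\sigma'-\sigma\|<\varepsilon$. Its image is a compact subset of $C$. The multifunction $x\mapsto\sigma'(T(x))$ is acyclic, and by (4.1) it has no fixed point. ■

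If $N$ is rationally acyclic, then $L(f)=1$ for every $f$. So (a)–(d) hold in every positive characteristic for such regions, and in particular for contractible ones. In general, the answer depends on $p$.

**Corollary 4.2.** *Let $C$ be a region with core $\mathbb{CP}^m$. Then* (a) *and* (b) *hold in characteristic $p$ if and only if $m$ is even and $\gcd(m+1,p-1)=1$. The same is true of* (d) *when $\dim X\ge4m+1$.*

**Proof.** The core $N$ is simply connected. A map $f:N\to\widehat N$ acts on $H^2(N;\mathbb Z_p)$ as multiplication by some $a\in\mathbb Z_p$. It respects products, so

$$L(f)=1+a+\dots+a^m.$$

Every $a\in\mathbb Z_p$ occurs. To see this, choose positive integers $a_i\to a$, and let $h_i:N\to N$ raise the homogeneous coordinates to the power $a_i$. Each set $[N,N_s]$ is finite. So, along a subsequence, the class of $\eta_sh_i$ is eventually constant for every $s$. By (F), the eventual classes are the components of a map $f$. By (3.2), $f$ acts on $H^2$ as multiplication by $a$.

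Thus $(L_p)$ fails exactly when $\mathbb Z_p$ contains an $(m+1)$-st root of unity other than $1$. The roots of unity in $\mathbb Z_p$ form a cyclic group, of order $p-1$ for odd $p$ and of order $2$ for $p=2$. The assertion follows. ■

**Remark.** Let $C$ be a closed tubular neighborhood of $\mathbb{CP}^2$ in $\mathbb R^9$. Every continuous self-map of $C$ has a fixed point. By Corollary 4.2, acyclic multifunctions on $C$ always have fixed points exactly when $p\not\equiv1\pmod3$. The same condition governs the unbounded region $C\times X_1$, for any nonzero Banach space $X_1$. For $p=3$, the positive conclusion does not follow from the Lefschetz theorem over $\mathbb F_3$, since the identity already has Lefschetz number $3$.

We end with the classical bilinear inequality, in the local form appropriate to nonconvex sets. For convex-valued maps, results of this kind are known on much less regular domains [3]. The point here is that $p$ may divide the Euler characteristic.

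**Corollary 4.3.** *Let $C\subset\mathbb R^d$ be a compact smoothly bounded domain with nonzero Euler characteristic, and let $T:C\to2^{\mathbb R^d}$ be acyclic over a field of positive characteristic. Then there are $\bar x\in C$ and $\bar y\in T(\bar x)$ such that $\langle v,\bar y\rangle\ge0$ for every $v$ in the tangent cone of $C$ at $\bar x$.*

**Proof.** The graph $G(T)$ is compact, and the nearest point map $P$ onto $C$ is single-valued and continuous near $C$. For small $\varepsilon>0$, define

$$\tau(x,y):=x,\qquad\sigma(x,y):=P(x-\varepsilon y),\qquad(x,y)\in G(T).$$

Then $\sigma\simeq\tau$, so $L(\tau,\sigma)$ is the Euler characteristic of $C$, which is nonzero in $\mathbb Z_p$. By Theorem 3.2, there is $(\bar x,\bar y)\in G(T)$ with $P(\bar x-\varepsilon\bar y)=\bar x$. Hence $-\bar y$ lies in the normal cone of $C$ at $\bar x$, as required. ■
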